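# Implicit Natural Gradient Optimization on the Binary Cube Has No Computable Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural-gradient search is a standard approach to black-box optimization over continuous and discrete variables. Lyu and Tsang introduced the implicit natural gradient optimizer INGO, gave convergence rates for its Gaussian framework, and supported its Bernoulli version by experiments. This paper shows that the Bernoulli version has no computable convergence rate, even on objectives that it solves with probability 0.99 and that local search solves in polynomial time. From any counter machine we construct an objective on which the optimizer, with high probability, finds a minimizer exactly when the machine halts. The run starts from the uniform distribution, and the published step size and sample size are covered. The construction needs ties between neighboring points: without them, a tower of exponentials bounds the time to reach a local minimizer.

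## 1 Introduction

Let $f:\{0,1\}^d\to\mathbb R$ be a function that is to be minimized from its values alone. Many methods for this problem maintain a product distribution and move it along a sampled natural gradient. Ollivier et al. [11] describe this family in general.

INGO, due to Lyu and Tsang [8], takes the step in the natural parameters. For Gaussian sampling they give an $O(d^2\log T/T)$ rate, assuming strong convexity and bounded curvature estimates. For Bernoulli sampling they derive the update and test it on a reconstruction benchmark, without a convergence theorem. The natural parameters are then logits, so every point keeps positive probability forever. One might expect some bound, however large, on the time that a successful run takes.

Related methods are known to fail or to be slow. Chung et al. [4] show that the choice of baseline can make stochastic natural policy gradient converge to a suboptimal action, while Mei et al. [9] prove almost sure convergence with a value baseline. Anagnostides et al. [2] prove exponential and doubly exponential lower bounds for follow-the-regularized-leader dynamics in potential games. These lower bounds are all computable functions of the input.

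A separate literature embeds computation in dynamics. Andrade et al. [3] show that replicator dynamics in matrix games is Turing complete. Their result concerns a deterministic flow from a designed starting point. We know of no such result for a sampled optimizer on a finite domain, run from its standard start.

We borrow three ideas. Priorities between rules give zero tests, as in Petri nets [6] and queueing networks [7]. A random system can compute forever if its error probabilities are summable [12]. A hidden random path delays every black-box algorithm [1, 5].

The paper has three results.

- Bernoulli INGO, started from the uniform distribution, can simulate any counter machine with arbitrarily small total error probability (Theorem 2). The counters are stored in the sizes of the logits, while the most likely point stays fixed.
- Hence no computable function of $d$ bounds the time of its successful runs, and its success is undecidable (Theorem 3).
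- Without ties between neighbors, it finds a local minimizer within a tower of exponentials (Theorem 1). Ties therefore cannot be removed from the construction.

## 2 Notation and Symbols

For $x\in\{0,1\}^d$, let $|x|$ be its number of ones, and let $x\oplus S$ be $x$ with the bits in $S$ flipped. Two points are *neighbors* if they differ in one bit. A function is *tie-free* if neighbors have different values. It is *trap-free* if every point is joined to a global minimizer by a path of neighbors along which the function never increases.

Set $\mathrm{Tow}(0)=1$, $\mathrm{Tow}(k+1)=e^{\mathrm{Tow}(k)}$ and $\log^*b=\min\{k:\mathrm{Tow}(k)\ge b\}$. The $k$-th iterate of a map $\Psi$ is $\Psi^k$. The distance from $\theta$ to the nearest integer is $\|\theta\|$.

A *counter machine* has finitely many states and finitely many counters, all initially zero. Each non-halting state holds one instruction: jump to a state, increment a counter and jump, or test a counter. A test jumps to one state if the counter is zero, and otherwise decrements it and jumps to another. Whether a given counter machine halts is undecidable [10].

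## 3 Implicit Natural Gradient for Binary Variables

### 3.1 Optimization with Bernoulli Sampling

We study the normalized update of [8, Appendix A] in exact arithmetic. We start it at the uniform distribution and skip the update when all values in a batch are equal.

> **Algorithm 1: Bernoulli INGO**
>
> **Input:** sample size $N\ge2$, step size $\beta\in(0,1]$. Set $\eta=0$ and repeat:
>
> 1. Draw $x^1,\dots,x^N$ with independent bits, where $\Pr(x_i^j=1)=p_i=1/(1+e^{-\eta_i})$.
> 2. Compute $\bar f=\frac1N\sum_jf(x^j)$ and $\hat\sigma^2=\frac1N\sum_j(f(x^j)-\bar f)^2$.
> 3. Set $w_j=(f(x^j)-\bar f)/\hat\sigma$, or $w_j=0$ if $\hat\sigma=0$.
> 4. Set $\eta_i\leftarrow\eta_i-\frac\beta N\sum_jw_j\Big(\frac{x^j_i}{p_i}-\frac{1-x^j_i}{1-p_i}\Big)$ for each $i$.

The *default parameters* of [8] are $\beta=1/d$ and $N=20+4\lfloor3+\lfloor3\ln d\rfloor/2\rfloor$. From now on, $T$ is the first iteration that samples a global minimizer, with $T=\infty$ if there is none. We let $B\ge\max\{d,N,1/\beta\}$ exceed a sufficiently large absolute constant, and put $\Lambda=B^3$.

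Since $\sum_jw_j=0$, the update equals

$$\Delta\eta_i=-\frac\beta N(2+2\cosh\eta_i)\,W_i,\qquad W_i=\sum_{j:\,x_i^j=1}w_j .\tag{1}$$

Here $|W_i|\le N/2$, and $W_i=0$ if all samples agree in bit $i$.

### 3.2 Update Rule near a Vertex

The *mode* $\hat x$ has $\hat x_i=1$ exactly when $\eta_i>0$. The *depth* of bit $i$ is $\ell_i=|\eta_i|$, and $\lambda$ always denotes the current smallest depth. The *weight* of a set $S$, or of the sample $\hat x\oplus S$, is $\ell(S)=\sum_{i\in S}\ell_i$. This sample has probability proportional to $e^{-\ell(S)}$.

A set $S$ is *sensitive* if $f(\hat x\oplus S)\ne f(\hat x)$. Let $\mu$ be the smallest weight of a sensitive set. An iteration is a *step* if some sample differs from the mode on a set containing a sensitive set. Other iterations leave $\eta$ unchanged.

A step is *regular* if the total weight of its $N$ samples is less than $\mu+\lambda$. In that case $N-1$ samples equal $\hat x$, and the remaining one is $\hat x\oplus S$ with $S$ sensitive. We say that $S$ and its bits *fire*. The exceptional sample has $|w_j|=\sqrt{N-1}$. Put

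$$\kappa=\frac{\beta\sqrt{N-1}}N,\qquad \Psi(a)=\kappa(2+2\cosh a)+a,\qquad\Psi_-(a)=\Psi(a)-2a .$$

If $\lambda\ge\Lambda$, then (1) gives two cases.

- If $\hat x\oplus S$ is worse than $\hat x$, the mode stays and $\ell_i\leftarrow\Psi(\ell_i)$ for $i\in S$.
- If it is better, the mode moves to $\hat x\oplus S$ and $\ell_i\leftarrow\Psi_-(\ell_i)$ for $i\in S$.

**Remark:** Each firing roughly exponentiates a depth. The height of the resulting tower counts the firings of a bit, and sampling compares these counts.

## 4 Construction of the Objective

Fix a counter machine $\mathcal M$ and $\delta\in(0,1)$. The objective has three parts. A family of rules simulates $\mathcal M$, provided that certain depths are well separated and in a known order. A tree separates these depths and measures their order. Two hidden paths keep the run out of the tree until all depths are large.

### 4.1 Rules for the Machine

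Number the states $1,\dots,Q$. By adding jump states and unused counters, which does not shorten the computation, we may assume the following.

- State 1 is the start and is never re-entered. One other state is the only halting state.
- Every increment leads to a jump instruction.
- In every test, the target after a decrement has a larger number than the target after a zero.
- There are $\rho\ge Q$ counters.

Take $n=\rho+2Q+1$ symbols, in the order

$$C_1,\dots,C_\rho,\ X_1,\dots,X_Q,\ G,\ Y_2,\dots,Y_Q,\ H.\tag{2}$$

There is one *rule* for each state $q$ and one for each transition $q\to q'$:

$$A_q=\{G,Y_q\}\cup\{X_j:j\ne q\}\cup\{C_r:q\text{ does not increment }r\},$$

$$A_{q\to q'}=\{H,X_q\}\cup\{Y_j:j\ne q'\}\cup\{C_r:\text{the transition decrements }r\}.$$

The symbol $Y_1$ is omitted from $A_1$. The rule $A_q$ of the halting state is the *halting rule*. There are fewer than $3Q<n$ rules.

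### 4.2 A Tree that Orders the Depths

We build a rooted tree whose edges are labeled by bits. The labels are *work bits* $1,\dots,n$, a reference bit $0$, a clock bit, and *fresh bits*, each of which labels only one edge. The tree consists of stages. Every stage is followed, on each of its branches, by a path of two fresh edges.

Let $K=\lceil2(n+1)^2/\delta\rceil$, and draw $k_0,\dots,k_n$ independently and uniformly from $\{1,\dots,K\}$. Put $s_i=20^{n+iK+k_i}$ and $s_*=20^{n+(n+1)K+1}$.

- **Separation.** Each of the first $s_*$ stages is a single edge. Stage $s_i$ has label $i$, for $0\le i\le n$. The others have the clock label.
- **Sorting.** Each of the next $n$ stages is an edge labeled $0$, followed by a branching. The branching has one edge for each work bit not chosen at an earlier branching, labeled by that bit.
- **Last edge.** One more edge labeled $0$ leads to a leaf.

All leaves have the same distance $J$ from the root. Each leaf records an ordering of the work bits. At that leaf we identify the work bits, in this order, with the symbols (2).

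Map each node to the sum modulo 2 of the unit vectors of the labels on its root path. The *chamber* of a leaf $z$ is $\{z\oplus S:S\subseteq\{1,\dots,n\}\}$. Define

$$g(y)=\begin{cases}-2j&y\text{ is a node at distance }j<J\text{ from the root},\\ -2J-1&y=z\oplus S,\ z\text{ a leaf},\ S\text{ the halting rule},\\ -2J+1&y=z\oplus S,\ z\text{ a leaf},\ S\text{ another rule},\\ -2J&y\text{ is any other point of a chamber},\\ |y|&\text{otherwise}.\end{cases}$$

Lemma 4 checks that these cases do not overlap. Note that $g(0)=0$ and $g(y)\le|y|$.

### 4.3 Two Hidden Paths

Let $B$ be an integer and $m=\lceil170\log_2B\rceil$. A *hidden path with $M$ waypoints* in $\{0,1\}^m$ starts at $z_0=0$. It visits points $z_1,\dots,z_M$, drawn independently and uniformly among the strings with first bit 1. Segment $j$ joins $z_{j-1}$ to $z_j$ by flipping the differing bits from left to right.

The *path function* equals minus the last time of visit on the path, and $|z|$ off it. It is tie-free and vanishes at $0$. Every point other than the endpoint $z_M$ has a strictly better neighbor.

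Take independent path functions $g_1$ and $g_2$, with $B^{83}+1$ and $(m+1)^3+1$ waypoints, and with endpoints $u^*$ and $v^*$. Put $\gamma=1/(4B^2)$. Let $\phi$ be $g_1$ composed with a fixed increasing rational affine map that sends all its possible values into $[-2\gamma,-\gamma]$.

For $u,v\in\{0,1\}^m$ and $y\in\{0,1\}^{d-2m}$, the objective is given by the first line that applies:

$$f(u,v,y)=\begin{cases}\phi(u)&v=0,\ y=0,\\ 2(|u|+|v|+|y|)+1&u\ne u^*,\\ 2g_2(v)+2|y|&v\ne v^*,\\ 2g_2(v^*)+2g(y)&\text{otherwise}.\end{cases}\tag{3}$$

The size of the tree does not depend on $d$, so it fits for large $d$. Surplus coordinates of $y$ label no edge. Clearing denominators makes $f$ integer-valued without changing the run.

## 5 Convergence Rate

**Tie-free Case:** Here there is a computable bound.

**Theorem 1.** *Let $f$ be tie-free with at most $R$ values. With probability at least $1-4/B$, Algorithm 1 samples a local minimizer within $\mathrm{Tow}(2R+\log^*B+4)$ iterations.*

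**Remark:** If $f$ is also trap-free, this point is a global minimizer. Since $R\le2^d$, the bound is uniform over all such objectives.

**General Case:** By *local search* we mean the method that flips a uniformly random bit and keeps the result unless it is worse.

**Theorem 2.** *From a counter machine $\mathcal M$, a rational $\delta\in(0,1)$ and an integer $c\ge1$, one can compute $d_0$ such that for all $d\ge d_0$ the random objective (3), with $B=d^c$, has the following properties.*

*(a) It is always trap-free. From any start, local search finds a global minimizer in at most $B^{86}$ queries in expectation.*

*(b) Let $2\le N\le B$ and $1/B\le\beta\le1$. If $\mathcal M$ halts after $k$ instructions, then*

$$\Pr\big(\mathrm{Tow}(k)\le T<\infty\big)\ge1-\delta .$$

*If $\mathcal M$ does not halt, then $\Pr(T=\infty)\ge1-\delta$. The probabilities are over the objective and the run.*

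**Theorem 3.** *Run Algorithm 1 with the default parameters on trap-free objectives $f:\{0,1\}^d\to\mathbb Z$.*

*(a) There is no computable function $t(d)$ such that $\Pr(T<\infty)\ge0.99$ implies $\Pr(T\le t(d))\ge0.02$.*

*(b) No algorithm, given the table of $f$, distinguishes $\Pr(T<\infty)\ge0.99$ from $\Pr(T<\infty)\le0.01$.*

**Remark:** Requiring $f$ to have a strongly convex extension to $[0,1]^d$ would not help. Every $f$ has one: add a large multiple of $\sum_ix_i(x_i-1)$ to its multilinear extension. Clipping the logits to $[-b,b]$ does restore a computable bound, since each sample is then optimal with probability at least $(1+e^b)^{-d}$.

## 6 Conclusions

The rates of [8] have no computable counterpart for Bernoulli INGO on the trap-free objectives that it solves. The cause is the factor $1/(p_i(1-p_i))$ in the natural gradient, which turns the logits into counters that sampling can read. The result concerns exact arithmetic, a constant step size and unclipped logits. It leaves room for good rates on narrower classes, such as the linear benchmark used in [8].

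## A Proof of Theorem 1

We have $B^{-2}\le\kappa\le1/2$. Hence, for $a\ge\Lambda/2$,

$$2a\le e^{a/2}\le\Psi(a-1)\le\Psi_-(a),\qquad \kappa e^a\le\Psi(a)\le2\kappa e^a\le e^a.\tag{4}$$

By induction, $k$ applications of $a\mapsto e^{a/2}$ to any $a\ge8$ give at least $4\,\mathrm{Tow}(k)$.

**Lemma 1.** *For any objective, the following holds with probability at least $1-1/B$. Whenever a sample of iteration $t$ differs from the mode in bit $i$, we have $e^{\ell_i}\le2B^3t^2$. On this event, all depths up to the end of iteration $t$ are at most $6B^3t^2$.*

*Proof.* A sample differs in bit $i$ with conditional probability at most $e^{-\ell_i}$. So the failure probability is at most $\sum_tdN/(2B^3t^2)\le1/B$. By (1), a depth $\ell_i$ changes only when some sample differs in bit $i$, and it then becomes at most $3e^{\ell_i}$. ∎

Call the mode *strict* if all $d$ singletons are sensitive. At a strict mode $\mu=\lambda$, so a regular step fires a single bit, of depth less than $2\lambda$.

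**Lemma 2.** *Consider a period between two stopping times that starts with $\lambda\ge\Lambda$. Suppose that, as long as its steps are regular, no bit has fired more than $\lambda$ times in it. Then all its steps are regular with probability at least $1-1/B$. The hypothesis holds if the modes visited are strict.*

*Proof.* The probability of a batch is proportional to $\exp(-\text{total weight})$. Some regular batch has weight $\mu$, and every irregular step has weight at least $\mu+\lambda$. Hence the next step occurs almost surely, and it is irregular with probability at most $2^{dN}e^{-\lambda}\le e^{-\lambda/2}$.

Regular steps never decrease a depth. After $j$ of them some bit has fired at least $j/d$ times, so $\lambda\ge\max\{\Lambda,j/d\}$. The total failure probability is therefore at most $\sum_{j\ge0}e^{-\Lambda/4-j/(4d)}\le1/B$.

At strict modes, the $k$-th firing of a bit occurs at a depth that is at least $2^{k-1}\Lambda$ and less than $2\lambda$. Thus $k\le\lambda$. ∎

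In particular, $\lambda\to\infty$ along any infinite sequence of regular steps at strict modes, so every bit keeps firing.

**Lemma 3.** *Let the objective be tie-free and let $t_0=\exp(B^{10})$. With probability at least $1-1/B$, some iteration $\sigma\le t_0$ ends with $\lambda\ge\Lambda$.*

*Proof.* Suppose $\ell_i<\Lambda$. The batch $(\hat x,\dots,\hat x,\hat x\oplus\{i\})$ has probability at least $2^{-dN}e^{-\Lambda}\ge e^{-2B^3}$. It changes only $\eta_i$, moving it by at least $4\kappa$ toward the better of the two points. This pair of points does not depend on $\eta_i$, so at most $B^5$ such batches give $\ell_i\ge\Lambda$.

Treat the bits in turn. From any state, $\lambda\ge\Lambda$ is then reached within $B^6$ iterations with probability at least $\exp(-2B^9)$. Repeating this attempt until time $t_0$ proves the claim. ∎

We take $\sigma$ to be the first such iteration and put $D=6B^3t_0^2$.

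*Proof of Theorem 1.* By Lemmas 1–3, with probability at least $1-3/B$, all depths after iteration $\sigma$ lie in $[\Lambda,D]$ and all later steps are regular. Every bit keeps firing, so the mode reaches a local minimizer after fewer than $R$ moves.

Let $a_j$ be the depth at which the $j$-th move fires. An improving bit moves the mode at its first firing. Hence $a_1\le D$ and $a_{j+1}\le\max\{D,\Psi(2a_j)\}$. So the local minimizer is sampled by a step taken while $\lambda\le D'$, where

$$D'=\Psi^{2R}(D)\le\mathrm{Tow}(2R+\log^*B+2).$$

Up to the first irregular step, at most $dD'+1$ steps are taken while $\lambda\le D'$. Each has expected waiting time at most $2e^{D'}$. By Markov's inequality they take at most $2B(dD'+1)e^{D'}$ iterations, except with probability $1/B$. Adding $t_0$ gives at most $\exp(\exp D')$. ∎

## B Proof of Theorem 2

We require that $B$ exceed an absolute constant, that the tree fit, and that $d\ge\max\{2^n,8J,20/\delta\}$. These conditions hold beyond a computable $d_0$.

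Let $f_0$ be (3) with $g(y)$ replaced by $|y|$. It does not depend on $k_0,\dots,k_n$.

**Lemma 4.** *(i) The function $f_0$ is tie-free and strictly increasing in each bit of $y$. Its only local minimizer is $(u^*,v^*,0)$.*

*(ii) If $y$ is a non-leaf node, then $(u^*,v^*,y)$ is strict for $f$, and its better neighbors are its children. From a point of a chamber, flipping any non-work bit increases $f$.*

*(iii) Theorem 2(a) holds.*

*Proof.* (i) The first line of (3) takes non-integer values, the second odd values, and the rest even values. For $f_0$ the last two lines have the same formula, and no formula has ties. Monotonicity in $y$ is immediate, using $g_2(0)=0$.

For both $f_0$ and $f$, each point with $(u,v)\ne(u^*,v^*)$ has a strictly better neighbor:

- If $u\ne u^*$ and $(v,y)=0$, improve $g_1$.
- If $u\ne u^*$ and $(v,y)\ne0$, remove a one from $(v,y)$.
- If $u=u^*$, improve $g_2$. This uses $g(y)\le|y|$, and that a move into $v=0$ starts from $g_2(v)\ge1$.

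(ii) A tree path with at most one fresh edge cannot pass between two stages, so its labels are distinct. A path with two fresh edges changes two coordinates. Hence nodes at tree distance at least two differ in at least two coordinates.

A leaf differs from its parent in bit 0, and from every other node in at least two non-work coordinates. So the chambers are disjoint, mutually non-adjacent, and contain no other nodes. The only edges between a chamber and a non-leaf node join a leaf to its parent. Points outside the tree and the chambers have $g\ge1$. Finally, leaving $(u^*,v^*)$ by one flip increases $f$ whenever $g(y)\le0$. This proves (ii).

(iii) Call a point *neutral* if it has $(u,v)=(u^*,v^*)$ and $g(y)=-2J$. Every point that is neither neutral nor optimal has a strictly better neighbor. For rules this holds because there are fewer than $n$ of them. Since $f$ has at most $B^{84}$ values, local search spends at most $dB^{84}$ expected queries at such points.

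Deleting fewer than $n$ vertices leaves the $n$-cube connected. So the neutral points of a chamber, together with its optimum, form a connected graph with at most $d$ vertices. Until it finds the optimum, local search is a symmetric walk on this graph with edge probability $1/d$. Its expected hitting time is at most $d^3$. ∎

**Lemma 5.** *A randomized algorithm that makes fewer than $M$ queries to a path function with $M$ waypoints queries the endpoint with probability at most $M^2(m+1)2^{1-m}$.*

*Proof.* Answer the $j$-th query with the path function of the first $j$ segments. That query then depends only on $z_1,\dots,z_{j-1}$ and on the algorithm's randomness.

Each segment with index greater than $j$ consists of points among the $m+1$ hybrids of its two waypoints. Each hybrid is uniform on $2^{m-1}$ strings and independent of the query. By a union bound, except with the stated probability, no $j$-th query lies on a segment with index greater than $j$. In that case all answers are correct and $z_M$ is not queried. ∎

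For both of our paths this bound is at most $1/B$.

**Lemma 6.** *Let $\tau$ be the first iteration in which the run on $f_0$ samples a point with $(u,v)=(u^*,v^*)$. With probability at least $1-7/B$, $\tau$ is finite, the only such point in its batch is $(u^*,v^*,0)$, and this point becomes the mode, with*

$$\lambda\ge\Lambda,\qquad\max_i\ell_i\le\Psi(2\lambda).\tag{5}$$

*Proof.* Let $f_1$ be given by the first two lines of (3), with the condition $u\ne u^*$ dropped. It agrees with $f_0$ when $u\ne u^*$, and it is strictly increasing in each bit of $v$. Both functions are at most $3B$ in absolute value. Put $L=16\ln B$.

*Nonzero updates of $v$ are large.* Let $F\in\{f_0,f_1\}$, let $i$ be a bit of $v$, and let $I=\{j:x_i^j=1\}$. Then

$$N\hat\sigma W_i=N\sum_{j\in I}F(x^j)-|I|\sum_jF(x^j).\tag{6}$$

Samples in $I$ have integer values. So (6) is an integer plus a number in $\{0\}\cup[\gamma,1/2]$. If it is nonzero, it has absolute value at least $\gamma$. As $\hat\sigma\le3B$, equation (1) shows that a nonzero $\Delta\eta_i$ satisfies $|\Delta\eta_i|\ge B^{-7}e^{\ell_i}$. Hence, once $\ell_i\ge L$, every change takes the depth to at least $e^{\ell_i/2}$.

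*The bits of $v$ soon reach depth $L$.* Consider the run on $f_1$. Let $b$ be $f_1(x^j)$ minus the mean of the other values. Let $s$ be the sum of squared deviations of those values from their own mean. Then

$$w_j=\frac{b\sqrt{N-1}}{\sqrt{b^2+sN/(N-1)}},$$

with $0/0=0$. This is nondecreasing in $b$. Condition on all sampled bits except $x_i^j$. The $j$-th summand in line 4 of Algorithm 1 then has expectation $w_j|_{x_i^j=1}-w_j|_{x_i^j=0}\ge0$. So $\Delta\eta_i$ has nonpositive conditional mean.

Next fix all coordinates other than $i$. Write $\chi_j=x^j_i$, and let $F_j^0<F_j^1$ be the two possible values of sample $j$. Then (6) equals

$$\sum_{j\ne j'}\chi_j(1-\chi_{j'})(F^1_j-F^0_{j'}).$$

The coefficient of $\chi_1\chi_2$ is negative. So, whatever the other $\chi_j$ are, some value of $(\chi_1,\chi_2)$ makes the sum nonzero. While $\ell_i<L$, that value has probability at least $e^{-2L}/4$. Thus the conditional second moment of $\Delta\eta_i$ is at least $B^{-47}$.

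Stop when $\ell_i\ge L$. The stopped process has $|\eta_i|\le3B^{16}$. The quantity $(3B^{16}-\eta_i)^2$ therefore lies in $[0,B^{33}]$, and it gains at least $B^{-47}$ in conditional expectation in each iteration before stopping. The expected stopping time is at most $B^{80}$. By Markov's inequality, all bits of $v$ have depth at least $L$ after $t_1=B^{82}$ iterations, except with probability $1/B$.

These iterations can be simulated with $B^{83}$ queries to $g_1$. By Lemma 5 they avoid $u^*$, except with probability $1/B$. They then coincide with the run on $f_0$, which we consider from now on.

*Few values of $v$ are sampled.* Let $q_i=1/(1+e^{\ell_i})$. We claim that after $t_1$, for each bit $i$ of $v$, an iteration changes $\eta_i$ with conditional probability at least $q_i/3$.

Exactly one sample differs from the mode in bit $i$ with probability at least $Nq_i/2$. Condition on this sample being $x^1$, and put $\tilde x=x^1\oplus\{i\}$. Then $\tilde x,x^2,\dots,x^N$ are independent and identically distributed. The update vanishes only if $f_0(x^1)$ equals the mean of the other values. Let this equality have probability $1-r$.

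Conditioning on all samples but $x^2$ shows that $f_0(x^2)$ has an atom $b$ of mass at least $1-r$. If $(N+1)r<1$, then with positive probability the equality holds and all of $\tilde x,x^2,\dots,x^N$ have value $b$. This would give the tie $f_0(x^1)=f_0(\tilde x)$. So $r\ge1/(N+1)$, and the claim follows.

The conditional probability that some sample differs from the mode in two bits of $v$ is at most

$$Nm\sum_iq_i^2\le3B^2\sum_iq_i\Pr(\eta_i\text{ changes}\mid\text{past}),$$

with sums over the bits of $v$. Each change raises the depth by at least one. Summing over all iterations after $t_1$ and taking expectations gives at most $3B^2m\sum_{j\ge0}e^{-L-j}\le1/B$.

Outside this event, suppose that no logit of $v$ has changed more than $m$ times since $t_1$. The mode has then had at most $m^2+1$ values of $v$ since $t_1$, and the samples at most $(m^2+1)(m+1)\le(m+1)^3$.

Apply Lemma 5 to the simulation that knows $g_1$, queries $g_2$ at each new $v$ sampled together with $u^*$, and makes at most $(m+1)^3$ queries. Except with probability $1/B$, it does not query $v^*$. Hence iteration $\tau$ can only come after some logit of $v$ has changed $m+1$ times since $t_1$. The last of these changes starts from a depth of at least $\mathrm{Tow}(m)>2D$.

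*Entering the tree.* By Lemmas 1–3, except with probability $3/B$, all depths up to iteration $\sigma$ are at most $D$ and all later steps are regular. By Lemma 4(i), the mode reaches $(u^*,v^*,0)$. So $\tau$ is finite.

The change from a depth above $2D$ is thus a regular step between $\sigma$ and $\tau$. At that step $\lambda>D$, so every bit has already fired since $\sigma$. Since $f_0$ increases in $y$, the mode has $y=0$ from then on.

The mode after a regular step is a sampled point, so the mode does not have $(u,v)=(u^*,v^*)$ at the start of iteration $\tau$. That iteration is therefore a single-bit move to $(u^*,v^*,0)$. Every bit last fired at a depth less than $2\lambda$, which gives (5). The failure probabilities add up to $7/B$. ∎

We now measure depths on a scale on which $\Psi$ adds one. Define $\alpha(a)=a/\Psi(0)$ on $[0,\Psi(0)]$, and extend it by $\alpha(\Psi(a))=\alpha(a)+1$. The map $\Psi$ is increasing and convex, with $\Psi'(0)=1$. Since $\alpha'(\Psi(a))=\alpha'(a)/\Psi'(a)$, induction shows that $\alpha$ is strictly increasing and concave.

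The *phase* of bit $i$ is $\alpha(\ell_i)$ modulo 1. A firing that keeps the mode preserves the phase. A flip at depth $a$ lowers it by

$$\varepsilon(a)=\alpha(\Psi(a))-\alpha(\Psi_-(a))>0 .$$

**Lemma 7.** *Let $a\ge\Lambda$.*

*(i) $\alpha(a)-\alpha(a/2)\le1$ and $\varepsilon(a)\le0.01$.*

*(ii) If $b\ge\Psi(a)$, then $\varepsilon(b)\le\varepsilon(a)/(2a)$.*

*(iii) If $b'>b\ge\Psi^2(a)$ and $\alpha(b')-\alpha(b)\ge\varepsilon(a)/4$, then $b'\ge3b$.*

*Proof.* By (4), $\varepsilon(b)\le\alpha(b)-\alpha(b-1)$ for $b\ge\Lambda$. Since $\Psi(a/2)\ge a$, we have $\alpha(a)-\alpha(a/2)\le1$. Concavity then gives $\varepsilon(a)\le2/a$, which proves (i).

The chord of $\alpha$ over $[\Psi_-(a),\Psi(a)]$ has slope $\varepsilon(a)/(2a)$. Moving either endpoint to the right cannot increase the slope. Applying this to $[b-1,b]$ gives (ii). Applying it to $[\Psi^{-1}(b),\Psi^{-1}(b')]$ shows that this interval has length at least $a/2$. By (4), $b'/b\ge e^{a/2}/2\ge3$. ∎

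**Lemma 8.** *Start the run on $f$ at the mode $(u^*,v^*,0)$, with depths that satisfy (5) and are independent of $k_0,\dots,k_n$. With probability at least $1-1/B-\delta/2$, regular steps lead to a leaf with the following properties. Let $a$ be the depth at which the last edge fires.*

*(i) All depths exceed $a/2$.*

*(ii) The work depths lie in $(a,\Psi(a))$ and increase in the order recorded by the leaf.*

*(iii) For distinct work bits $i,j$ and all $k,k'\ge0$, the numbers $\Psi^k(\ell_i)$ and $\Psi^{k'}(\ell_j)$ differ by a factor of at least 3.*

*Proof.* By Lemmas 2 and 4, except with probability $1/B$, all steps are regular until the mode has descended the tree to a leaf. Each step fires one bit of depth less than $2\lambda$. This gives (i) and preserves (5).

*Timing.* Let $a_0$ be the initial value of $\lambda$, and let $a_j$ be the depth at which the $j$-th edge fires. By (5), $a_{j+1}\le\Psi(2a_j)\le\Psi^2(a_j)$. So the edge of separation stage $s$ fires with $\alpha\le\alpha(a_0)+6s$.

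Before that stage the clock flips at least $s-n-2$ times. Each flip raises its $\alpha$-value by at least $0.99$. At the last flip, every depth exceeds half that of the clock. By Lemma 7(i), if $s\ge20^{n+1}$, all depths from stage $s$ on have $\alpha\ge\alpha(a_0)+s/2$.

Let $\xi_i$ be the depth at which bit $i$ flips in stage $s_i$. Then

$$s_i/2\le\alpha(\xi_i)-\alpha(a_0)\le6s_i .$$

For distinct powers of 20 these intervals are more than 3 apart. Hence $\xi_i$ determines $k_i$, and $\xi_{i+1}\ge\Psi(\xi_i)$. Moreover, all depths after the separation stages are at least $\Psi^3(\xi_n)$.

*Separation.* Fix $0\le i<j\le n$, and let $\theta$ be the initial phase of bit $i$ minus that of bit $j$. Consider pairs $(b,h)$ with $h\ge\Psi(b)$, where $b$ and $h$ lie in the $\Psi$-orbits of the initial depths of $i$ and $j$. Call such a pair *bad* if

$$\|\theta-\varepsilon(b)+\varepsilon(h)\|<\varepsilon(h)/3 .$$

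There is at most one bad pair. Indeed, two bad pairs $(b,h)$ and $(b',h')$ would give

$$|\varepsilon(b)-\varepsilon(b')-\varepsilon(h)+\varepsilon(h')|<(\varepsilon(h)+\varepsilon(h'))/3 .$$

If $b<b'$, Lemma 7(ii) bounds the other three terms by $0.01\varepsilon(b)$ each, a contradiction. If $b=b'$ and $h<h'$, it gives $\varepsilon(h')\le0.01\varepsilon(h)$, again a contradiction.

So $(\xi_i,\xi_j)$ can be bad for at most one value of $k_j$, and that value is determined by the initial depths. Except with probability $(n+1)^2/K\le\delta/2$, no such pair is bad. The phases of bits $0,\dots,n$ are then pairwise at least $\varepsilon(\xi_n)/3$ apart after the separation stages.

Each of these bits flips at most $n+1$ more times in the tree. By Lemma 7(ii), its phase moves by at most $0.01\varepsilon(\xi_n)$ in total. The phases therefore stay in arcs that are at least $\varepsilon(\xi_n)/4$ apart, and they keep their cyclic order. By Lemma 7(iii), two numbers that are at least $\Psi^2(\xi_n)$ and whose phases lie in different arcs differ by a factor of at least 3. This proves (iii).

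*Sorting.* Suppose bit 0 fires at depth $b$ after the separation stages, and let $i$ be a work bit. Regularity gives $\ell_i>b/2$, so $\ell_i>b$ by separation. The previous firing of $i$ was at a depth $b'$ with $\Psi^2(\xi_n)\le b'<2b$. Separation gives $b'<b$, so $\ell_i<\Psi(b)$.

Thus $0<\alpha(\ell_i)-\alpha(b)<1$ for every work bit. The order of their depths is the cyclic order of their phases, read from the phase of bit 0. It is the same at every such firing.

At a branching, the shallowest unchosen work bit fires before the other unchosen ones, which are at least three times deeper. The leaf therefore records this order. Taking $b=a$ gives (ii). ∎

It remains to run the machine. The *count* of a symbol is the number of times it has fired, starting from zero. The $i$-th symbol in (2), with count $k$, has *rank* $nk+i$. A set $S$ is *lighter* than $S'$ if the symbol of highest rank in their symmetric difference lies in $S'$.

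**Lemma 9.** *Repeatedly fire the lightest rule, and group the firings into rounds $t=0,1,\dots$ of two. Suppose that after $t$ instructions $\mathcal M$ is in state $q$, with counter values $b_r$. Then round $t$ fires $A_q$, followed by the rule of the next transition unless $q$ is halting. At the start of the round, $C_r$ has count $t-b_r$, $Y_q$ has count $t-1$ if $q\ne1$, and all other counts are $t$.*

*Proof.* The counts are correct for $t=0$. Assume them for $t$.

Every transition rule contains $H$, and every $A_j$ with $j\notin\{1,q\}$ contains $Y_j$. These symbols outrank all members of $A_q$. If $q\ne1$, the highest symbol in the symmetric difference of $A_q$ and $A_1$ is $X_q$, which lies in $A_1$. So $A_q$ fires.

Now $G$ and all $X_j$ with $j\ne q$ have count $t+1$. The symbols $X_q$, $H$ and all $Y_j$ have count $t$. Each $C_r$ has count $t+1-b_r$, or $t-b_r$ if $q$ increments $r$.

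The rules whose counts are all at most $t$ are therefore the transitions out of $q$, except a decrement of a counter that is zero. Two rules remain only when a positive counter is tested. Let $q'>q''$ be the targets after a decrement and after a zero. The highest symbol in the symmetric difference is $Y_{q'}$, which lies in $A_{q\to q''}$. So the decrement fires. In every case the new counts are those claimed for round $t+1$. ∎

*Proof of Theorem 2.* Part (a) is Lemma 4(iii). For (b), drive the runs on $f$ and $f_0$ with the same random numbers. On the event of Lemma 6 they agree through iteration $\tau$, because $g(0)=0$. The resulting state is independent of $k_0,\dots,k_n$. So Lemma 8 applies, and the mode reaches a leaf.

*Regular steps simulate the machine.* Count firings from the arrival at the leaf. Every non-work singleton is sensitive and worse. A regular step thus fires either a single non-work bit or a rule.

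By Lemma 8(ii), the order of the work depths is always the order of their ranks. By Lemma 8(iii), any two of them differ by a factor of at least 3.

Let $h$ be the largest depth in the symmetric difference of two rules. If there are other depths in it, they sum to less than $h/2$, and $h\ge3\lambda$. In either case, the lighter rule has smaller weight by at least $\lambda$. Hence only the lightest rule can fire in a regular step.

A non-work bit fires only at a depth less than $2\mu$, and $\mu$ is at most the weight of a rule. So rules keep firing, and they follow Lemma 9. The mode stays fixed until the halting rule fires.

*All steps are regular.* We check the hypothesis of Lemma 2 in round $t$, with $a$ as in Lemma 8.

Work bits have fired at most $t+1$ times, so $2\mu\le2n\Psi^{t+2}(a)\le\Psi^{t+3}(a)$. A non-work bit that has fired $j\ge1$ times has depth at least $\Psi^j(a/2)\ge\Psi^{j-1}(a)$. So no bit has fired more than $t+4$ times.

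Increments are never consecutive, so every work bit has fired at least $t/2-1$ times. For $t\ge1$, every non-work depth exceeds half the weight of the last rule of round $t-1$, and that weight is at least $2^{t-1}\Lambda$. Hence

$$\lambda\ge2^{t/2-2}\Lambda\ge t+4.$$

By Lemma 2, except with probability $1/B$, all steps are regular up to and including the firing of the halting rule, or forever if it never fires.

*The value of $T$.* The global minimizers of $f$ are the halting rules at the leaves. None is sampled up to iteration $\tau$. After that, one can first be sampled only in a step, and the steps are regular. So $T=\infty$ if $\mathcal M$ does not halt. Otherwise $T$ is the finite iteration at which the halting rule fires.

If $\mathcal M$ halts after $k$ instructions, then $G$ has count $k$ at that firing. Its depth satisfies $\ell\ge\max\{\Lambda,4\,\mathrm{Tow}(k)\}$. By Lemma 1, except with probability $1/B$, we have $2B^3T^2\ge e^\ell$. Hence $T\ge e^{\ell/4}\ge\mathrm{Tow}(k)$.

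The total failure probability is at most $10/B+\delta/2\le\delta$. ∎

## C Proof of Theorem 3

Given $\mathcal M$, take $c=1$ and $\delta=10^{-3}$. Compute $d\ge d_0$ for which the default sample size is at most $d$. The construction makes finitely many uniform choices, so we can list all its equally likely outcomes. By Markov's inequality, at least 90% of the listed objectives satisfy the conclusion of Theorem 2(b) with probability at least $0.99$ over the run.

(a) Suppose that $t(d)$ existed. If $\mathcal M$ halts after $k$ instructions, some listed objective has $\Pr(\mathrm{Tow}(k)\le T<\infty)\ge0.99$. This forces $t(d)\ge\mathrm{Tow}(k)\ge k$. Running $\mathcal M$ for $t(d)$ instructions would therefore decide whether it halts.

(b) Run the supposed algorithm in parallel on the whole list, until more than half of the runs return the same answer. That answer would decide whether $\mathcal M$ halts.

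Both conclusions contradict the undecidability of halting [10]. ∎
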